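# Semi-Adversarial Regret from Two Entropy Inequalities

Claude

*Autonomous unpublished manuscript*

## A Short Proof that Meta-CARE is Adaptively Minimax Optimal

**Abstract.** Bilodeau, Negrea, and Roy determined the minimax regret of prediction with expert advice on a spectrum of settings between i.i.d. and adversarial data, and showed that their algorithm Meta-CARE attains it without knowing the setting. We give a short, self-contained proof of this theorem, covering the original algorithm with arbitrary tuning constants and both lower bounds. The upper bound rests on two applications of Gibbs' variational inequality: one bounds regret by the entropy of the weights, and the other bounds that entropy in terms of itself. Both lower bounds come from one second-moment calculation. The method also sharpens the lower-order term of the original bound.

## 1 Background

**A simple example.** A grid operator chooses each morning among $N$ forecasts of electricity demand. Conditions drift unpredictably, so the data are not i.i.d. Still, perhaps only a handful of the forecasts are best under any plausible conditions. The operator would like to pay only for choosing among that handful, without being told which they are.

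**The stochastic and adversarial regimes.** Against arbitrary data, the optimal regret after $T$ rounds has order $\sqrt{T\log N}$ [FS97; Vov98; CL06]. For i.i.d. data in which one expert leads by $\Delta$ in mean, it has order $(\log N)/\Delta$ [GSE14; MG19]. Hedge with a decreasing learning rate attains both rates [MG19].

**Between the regimes.** Building on [RST11], Bilodeau, Negrea, and Roy [BNR21; BNR23] confine the adversary to an unknown convex set of distributions. The optimal regret is then governed by the number $N_0$ of experts that can be best and by the gap $\Delta_0$ to the others. Their main theorem identifies this rate and shows that Meta-CARE adapts to it. The only other proof of such adaptivity that we know is in [NBCOR21], for a different algorithm. Both proofs go through a local-norm analysis of follow-the-regularized-leader (FTRL).

**Contributions.** We reprove the main theorem of [BNR21; BNR23] from three observations.

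1. Replacing the square root in the regularizer by a tangent line turns a round of FTRL-CARE into a round of Hedge. No local norms are needed.
2. Comparing the FTRL weights with the current leader gives a self-bounding inequality for their entropy. No individual weight or tail probability has to be estimated.
3. One hidden-expert construction gives both lower bounds, with explicit constants.

No result from the online learning literature is used without proof.

**Organization.** Sections 2 and 3 state the setting, the algorithms, and the theorem. Section 4 proves the lower bounds and Section 5 the upper bound. Section 6 gives an optional refinement, and Section 7 compares the argument with earlier work.

## 2 Relaxing the I.I.D. Assumption

**Problem setup.** Fix $N\ge2$ and a loss $\ell:\hat{\mathcal Y}\times\mathcal Y\to[0,1]$. In round $t$, the player sees expert predictions $x(t)\in\hat{\mathcal Y}^N$, predicts $\hat y(t)$ using private randomness, and then sees $y(t)$. Let $\mathcal F_t$ denote the history through round $t$. Put $\ell_i(t)=\ell(x_i(t),y(t))$ and $L(t)=\sum_{s\le t}\ell(s)\in\mathbb R^N$. The regret is
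$$R(T)=\sum_{t=1}^T\ell(\hat y(t),y(t))-\min_iL_i(T).$$

A *proper* player copies an expert drawn from $\mathcal F_{t-1}$-measurable weights $w(t)$ in the probability simplex $\mathrm{simp}([N])$. For such a player, $\mathbb ER(T)=\mathbb E\hat R(T)$, where
$$\hat R(T)=\sum_{t=1}^T\langle w(t),\ell(t)\rangle-\min_iL_i(T).$$

**Time-homogeneous convex constraints.** Let $\mathcal D$ be a convex set of distributions on $\hat{\mathcal Y}^N\times\mathcal Y$. A data-generating mechanism *obeys* $\mathcal D$ if the conditional law of $(x(t),y(t))$ given $\mathcal F_{t-1}$ always lies in $\mathcal D$.

**Characterizing quantities.** Write $\mu f$ for the mean of $f$ under $\mu$. The set $\mathcal I_0$ of *effective experts* consists of those $i$ that minimize $\mu\ell_i$ for some $\mu\in\mathcal D$. Set $N_0=|\mathcal I_0|$, and define the *effective stochastic gap* by
$$\Delta_0=\inf_{\mu\in\mathcal D}\ \min_{i\notin\mathcal I_0}\ \max_{j\in[N]}\ \mu(\ell_i-\ell_j).\tag{1}$$

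For example, an i.i.d. source with a unique best expert has $N_0=1$, and $\Delta_0$ is its usual gap. If $N_0=N$, as for an unconstrained adversary, then $\Delta_0=\infty$. Otherwise $\Delta_0\le1$. We assume $\Delta_0>0$, since the upper bound is vacuous otherwise.

## 3 Algorithms and Main Result

Let $H(v)=-\sum_iv_i\log v_i$. Hedge and FTRL-CARE both use the weights
$$w(t)=\operatorname*{arg\,max}_{v\in\mathrm{simp}([N])}\Big\{\sqrt t\,\psi(H(v))-\langle v,L(t-1)\rangle\Big\},\tag{2}$$
with
$$\psi(h)=\frac{h}{c_{\mathrm H}\sqrt{\log N}}\quad\text{(Hedge)},\qquad\psi(h)=\frac{\sqrt{h+c_2}-\sqrt{c_2}}{c_1}\quad\text{(FTRL-CARE)}.$$
Subtracting $\sqrt{c_2}$ does not affect the weights. In both cases $\psi$ is concave, $\psi'>0$, and $\psi(0)=0$. Call the two weight sequences $w^{\mathrm H}$ and $w^{\mathrm C}$.

**Meta-CARE** plays
$$w^{\mathrm M}(t)=p_tw^{\mathrm H}(t)+(1-p_t)w^{\mathrm C}(t).$$
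Here $(p_t,1-p_t)$ are the Hedge weights, at learning rate $c_{\mathrm M}/\sqrt t$, for two meta-experts whose round-$s$ losses are $\langle w^{\mathrm H}(s),\ell(s)\rangle$ and $\langle w^{\mathrm C}(s),\ell(s)\rangle$.

The constants $c_{\mathrm H},c_1,c_2,c_{\mathrm M}>0$ are arbitrary. The symbols $\lesssim$ and $\asymp$ hide factors that depend only on them.

Let $R^*_{N,N_0,\Delta}(T)$ be the minimax expected regret over all mechanisms that obey some convex constraint with $N_0$ effective experts and gap at least $\Delta$. The infimum is over all players, including improper ones and ones that know $(N_0,\Delta,T)$.

**Theorem 1** ([BNR21; BNR23]).

**(a)** *For every loss, every convex $\mathcal D$, every mechanism obeying $\mathcal D$, and every $T$, Meta-CARE satisfies*
$$\mathbb ER(T)\lesssim\sqrt{T\log N_0}+\mathbb I_{[N_0=1]}\frac{\log N}{\Delta_0}+\mathbb I_{[N_0\ge2]}\frac{(\log N)^{3/2}}{\Delta_0}.$$

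**(b)** *There is a loss such that, for all $N\ge2$, $N_0\in[N]$, and $\Delta\in(0,1/2]$,*
$$R^*_{N,N_0,\Delta}(T)\ge\begin{cases}\frac1{20}\sqrt{T\log N_0}&\text{if }N_0\ge2\text{ and }T\ge\frac12\log N_0,\\[3pt]\frac1{56}(\log N)/\Delta&\text{if }N_0=1\text{ and }T\ge(\log N)/(8\Delta^2).\end{cases}$$

*The bounds match once $T\ge(\log N)^3/\Delta^2$. Thus Meta-CARE is adaptively minimax optimal, with rate $\sqrt{T\log N_0}$ for $N_0\ge2$ and $(\log N)/\Delta$ for $N_0=1$.*

Some upper limit on $\Delta$ in (b) is unavoidable: if $N_0=1$ and $\Delta=1$, the first round reveals the best expert.

## 4 Minimax Lower Bounds

Take $\mathcal Y=\{-1,1\}$, $\hat{\mathcal Y}=\{-1,0,1\}$, and $\ell(\hat y,y)=\mathbb I_{[\hat y\ne y]}$, so that $\ell(\hat y,y)\ge(1-\hat yy)/2$. Fix $2\le n\le N$ and $\varepsilon\in(0,1/2]$.

Under $\mu_0$, let $x_1,\dots,x_n,y$ be independent uniform signs, and let $x_i=0$ for $i>n$. For $j\in[n]$, let $\mu_j$ have density $1+2\varepsilon x_jy$ with respect to $\mu_0$. Under $\mu_j$, the mean loss is $\frac12-\varepsilon$ for expert $j$, $\frac12$ for the other experts in $[n]$, and $1$ for the rest. Write $\mathbb E_j$ for expectation when the data are i.i.d. from $\mu_j$.

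**Lemma 2.** *If $T\ge(\log n)/(8\varepsilon^2)$, every player has $\max_{j\in[n]}\mathbb E_jR(T)\ge(\log n)/(56\varepsilon)$.*

*Proof.* Fix $t$, and let $\Lambda_j=\prod_{s<t}(1+2\varepsilon x_j(s)y(s))$ be the likelihood ratio of the past. Under $\mathbb E_0$, the sign $y(t)$ is independent of the past, $x(t)$, and $\hat y(t)$ jointly. Hence
$$\mathbb E_j[\hat y(t)y(t)]=2\varepsilon\,\mathbb E_0[\hat y(t)\Lambda_jx_j(t)].$$
Averaged over $j$, the player's $\mathbb E_j$-expected excess loss over expert $j$ in round $t$ is therefore at least $\varepsilon(1-A_t)$, where
$$A_t=\mathbb E_0\Big|\frac1n\sum_{j=1}^n\Lambda_jx_j(t)\Big|\le\min\Bigg\{1,\sqrt{\frac{(1+4\varepsilon^2)^{t-1}}n}\Bigg\}.$$
The first bound uses $\mathbb E_0\Lambda_j=1$. The second is Cauchy–Schwarz: the fresh signs $x_j(t)$ cancel the cross terms, and $\mathbb E_0\Lambda_j^2=(1+4\varepsilon^2)^{t-1}$.

Every round thus contributes a nonnegative amount. If $t-1\le(\log n)/(8\varepsilon^2)$, then $A_t\le n^{-1/4}<6/7$, and the round contributes at least $\varepsilon/7$. There are at least $(\log n)/(8\varepsilon^2)$ such rounds. ∎

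*Proof of Theorem 1(b).* For $N_0=1$, take $n=N$ and $\varepsilon=\Delta$. Each constraint $\{\mu_j\}$ has one effective expert and gap $\Delta$.

For $N_0\ge2$, take $n=N_0$ and $\varepsilon=\sqrt{(\log N_0)/(8T)}\le1/2$. The convex hull of $\mu_1,\dots,\mu_n$ has $\mathcal I_0=[n]$ and gap at least $1/2$. Lemma 2 gives both claims, since $\sqrt8/56>1/20$. ∎

## 5 Proof Details for the Upper Bound

We use two elementary inequalities. The first is $e^x\le1+x+x^2$ for $|x|\le1$. The second is Gibbs' inequality, which restates the nonnegativity of relative entropy: for $v\in\mathrm{simp}([N])$ and $z\in\mathbb R^N$,
$$H(v)-\langle v,z\rangle\le\log\sum_ie^{-z_i},\qquad\text{with equality if }v_i\propto e^{-z_i}.\tag{3}$$

In Sections 5.1–5.3, $w(t)$ is given by (2) with either choice of $\psi$, and
$$H_t=H(w(t)),\qquad\eta_t=\frac1{\sqrt t\,\psi'(H_t)}.$$
The arguments do not require these weights to be the ones actually played. They therefore apply when Hedge and FTRL-CARE run inside Meta-CARE and the data react to Meta-CARE's predictions.

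### 5.1 Entropy controls regret

**Lemma 3.** *For every loss sequence in $[0,1]^N$ and all $0\le s<T$,*
$$\hat R(T)-\hat R(s)\le\sqrt{s+1}\,\psi(H_{s+1})+\sum_{t=s+1}^T\Big(\frac{\psi(H_t)}{\sqrt t}+\delta_t\Big),$$
*where $\delta_t\le\eta_t$ always, and $\delta_t\le\eta_t\min\{1,H_t\}$ whenever $\eta_t\le1$.*

*Proof.* Entropy has infinite inward slope at the boundary of the simplex, so the maximizer in (2) has full support. The first-order condition then gives $w_i(t)\propto e^{-\eta_tL_i(t-1)}$.

Let $\Phi_t(L)=\max_v\{\sqrt t\,\psi(H(v))-\langle v,L\rangle\}$. The tangent to the concave function $\sqrt t\,\psi$ at $H_t$ has the form $h\mapsto b_t+h/\eta_t$. Bounding the function by its tangent and applying (3) gives, for every $L$,
$$\Phi_t(L)\le b_t+\frac1{\eta_t}\log\sum_ie^{-\eta_tL_i}.$$
Equality holds at $L=L(t-1)$, because both steps are then tight at $v=w(t)$. Subtract this equality from the inequality at $L=L(t)$:
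$$\Phi_t(L(t))-\Phi_t(L(t-1))\le\frac1{\eta_t}\log\sum_iw_i(t)e^{-\eta_t\ell_i(t)}=:\delta_t-\langle w(t),\ell(t)\rangle.$$
Next, using $w(t)$ as a candidate in $\Phi_{t-1}$ gives
$$\Phi_t(L(t-1))-\Phi_{t-1}(L(t-1))\le(\sqrt t-\sqrt{t-1})\,\psi(H_t)\le\psi(H_t)/\sqrt t.$$
Add these two displays and sum over $s<t\le T$. The regret bound follows from the endpoint estimates
$$\Phi_T(L(T))\ge-\min_iL_i(T),\qquad\Phi_s(L(s))\le\Phi_{s+1}(L(s))\le\sqrt{s+1}\,\psi(H_{s+1})-\min_iL_i(s).$$

It remains to bound $\delta_t$. If $\eta_t>1$, then $\delta_t\le\langle w(t),\ell(t)\rangle\le1<\eta_t$. If $\eta_t\le1$, apply $e^x\le1+x+x^2$ to the centered losses to get $\delta_t\le\eta_t\operatorname{Var}_{i\sim w(t)}\ell_i(t)$. For an expert $j$ of largest weight,
$$\operatorname{Var}_{i\sim w(t)}\ell_i(t)\le\sum_iw_i(t)(\ell_i(t)-\ell_j(t))^2\le1-w_j(t)\le\min\{1,H_t\},$$
since $H_t\ge-\log w_j(t)$. ∎

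### 5.2 Entropy controls itself

**Lemma 4.** *Suppose the mechanism obeys $\mathcal D$ and $N_0<N$. For all $t\ge1$ and $0<\lambda\le\Delta_0/2$,*
$$\mathbb EH_t\le\lambda\sqrt t\ \mathbb E\psi(H_t)+\log\big(N_0+Ne^{-\lambda\Delta_0(t-1)/2}\big).$$

*Proof.* Let $G_i=L_i(t-1)-\min_jL_j(t-1)\ge0$. Comparing $w(t)$ in (2) with the point mass on a leader gives $\langle w(t),G\rangle\le\sqrt t\,\psi(H_t)$. So (3), with $z=\lambda G$, yields
$$H_t\le\lambda\sqrt t\,\psi(H_t)+\log\sum_ie^{-\lambda G_i}.$$
The effective experts contribute at most $N_0$ to the sum. By Jensen's inequality, it suffices to show that $\mathbb Ee^{-\lambda G_i}\le e^{-\lambda\Delta_0(t-1)/2}$ for each $i\notin\mathcal I_0$.

Fix such an $i$. By (1), the convex set $\{(\mu(\ell_i-\ell_j))_{j\in[N]}:\mu\in\mathcal D\}$ is disjoint from the open orthant $(-\infty,\Delta_0)^N$. Choose a separating vector $u\ne0$, oriented so that $\langle u,\cdot\rangle$ is bounded above on the orthant. This forces $u\ge0$, so we may normalize $u$ to lie in the simplex. Separation then says that
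$$\mu(\ell_i-\langle u,\ell\rangle)\ge\Delta_0\qquad\text{for all }\mu\in\mathcal D.$$
Consequently $X_s=\ell_i(s)-\langle u,\ell(s)\rangle\in[-1,1]$ satisfies
$$\mathbb E[e^{-\lambda X_s}\mid\mathcal F_{s-1}]\le1-\lambda\Delta_0+\lambda^2\le e^{-\lambda\Delta_0/2}.$$
Since $G_i\ge\sum_{s<t}X_s$, successive conditioning finishes the proof. ∎

### 5.3 Performance of Hedge and FTRL-CARE

One calculation handles both algorithms and all values of $N_0$. Put $c=1/\psi'(0)$, so that $c\asymp\sqrt{\log N}$ for Hedge and $c\asymp1$ for FTRL-CARE. The function $1/\psi'(h)$ equals $c$ for Hedge and $2c_1\sqrt{h+c_2}$ for FTRL-CARE. In both cases, for $0\le h\le\log N$,
$$\psi(h)\le h/c,\qquad\psi(h)\lesssim\sqrt h,\qquad1/\psi'(h)\lesssim\min\big\{\sqrt{\log N},\ c\sqrt{1+h}\big\}.\tag{4}$$

**Proposition 5.** *For every loss sequence in $[0,1]^N$ and every $T$,*
$$\hat R(T)\lesssim\sqrt{T\log N}.\tag{5}$$
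*If the mechanism obeys $\mathcal D$ and $N_0<N$, there is a deterministic integer $\tau$ with $\sqrt\tau\asymp(\log N)/(c\Delta_0)$ such that*
$$\mathbb E[\hat R(T)-\hat R(\tau)]\lesssim c\sqrt{T\log N_0}+\frac{\log N}{\Delta_0}\qquad\text{for }T>\tau,\tag{6}$$
$$\mathbb E\hat R(T)\lesssim c\sqrt{T\log N_0}+\frac{(\log N)^{3/2}}{c\,\Delta_0}\qquad\text{for all }T.\tag{7}$$

*Proof.* By (4), both $\psi(H_t)/\sqrt t$ and $\eta_t$ are $\lesssim\sqrt{(\log N)/t}$. Lemma 3 with $s=0$ gives (5).

Let $\tau=\lceil(K\log N)^2/(c\Delta_0)^2\rceil$. Since $c^2\lesssim\log N$, we have $\tau\gtrsim K^2(\log N)/\Delta_0^2$. As $\Delta_0\le1$, we can fix $K\ge8$, depending only on the tuning constants, so that every $t>\tau$ satisfies $\eta_t\le1$ and $c/\sqrt t\le\Delta_0$.

Lemma 3, (4), and the inequality $\sqrt{1+h}\,\min\{1,h\}\le\sqrt{2h}$ now give
$$\hat R(T)-\hat R(\tau)\lesssim\sqrt{\tau H_{\tau+1}}+c\sum_{t=\tau+1}^T\sqrt{H_t/t}.\tag{8}$$

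For $t>\tau$, apply Lemma 4 with $\lambda=c/(2\sqrt t)$. By (4), the first term on its right side is at most $\frac12\mathbb EH_t$, and we move it to the left. Put $a=c\Delta_0/16$. Using $t-1\ge t/2$, and then $N\le e^{2a\sqrt\tau}$, we obtain
$$\mathbb EH_t\le2\log\big(N_0+Ne^{-2a\sqrt t}\big)\le2\log N_0+2e^{-2a(\sqrt t-\sqrt\tau)}.$$
Hence $\mathbb E\sqrt{H_t}\lesssim\sqrt{\log N_0}+e^{-a(\sqrt t-\sqrt\tau)}$. Substituting into (8), and using $c\gtrsim1$,
$$\mathbb E[\hat R(T)-\hat R(\tau)]\lesssim c\sqrt{T\log N_0}+\sqrt\tau+c\int_\tau^\infty\frac{e^{-a(\sqrt x-\sqrt\tau)}}{\sqrt x}\,dx.$$
The last term equals $2c/a=32/\Delta_0$, and $\sqrt\tau\lesssim(\log N)/\Delta_0$. This proves (6). Combining it with (5) at time $\min\{T,\tau\}$ proves (7). ∎

### 5.4 Taking CARE of the meta-learner

*Proof of Theorem 1(a).* Applying (5) to the two meta-experts gives, on every path,
$$\hat R_{\mathrm M}(T)-\min\{\hat R_{\mathrm H}(T),\hat R_{\mathrm C}(T)\}\lesssim\sqrt T.\tag{9}$$

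**Case $N_0\ge2$.** Here $\sqrt T\lesssim\sqrt{T\log N_0}$. Combine (9) with (7) for FTRL-CARE, or with (5) if $N_0=N$.

**Case $N_0=1$.** Put $B=(\log N)/\Delta_0$, and let $\tau$ be the time that Proposition 5 provides for FTRL-CARE, so that $\sqrt\tau\lesssim B$. By (7), $\mathbb E\hat R_{\mathrm H}(T)\lesssim B$ for all $T$. By (9), $\mathbb E\hat R_{\mathrm M}(T)\lesssim B$ for $T\le\tau$.

To handle later times, note that the sole effective expert $i^*$ is optimal under every $\mu\in\mathcal D$. Thus
$$m_i(t):=\mathbb E[\ell_i(t)-\ell_{i^*}(t)\mid\mathcal F_{t-1}]\ge0.$$
For $\mathrm A\in\{\mathrm H,\mathrm C,\mathrm M\}$ we have $\mathbb E\hat R_{\mathrm A}(T)=\rho_{\mathrm A}(T)+g(T)$, where
$$\rho_{\mathrm A}(T)=\sum_{t\le T}\mathbb E\langle w^{\mathrm A}(t),m(t)\rangle\ge0,\qquad g(T)=\mathbb E\big[L_{i^*}(T)-\min_iL_i(T)\big]\ge0.$$
Taking $\mathrm A=\mathrm H$ shows that $\rho_{\mathrm H}(T)\lesssim B$ and $g(T)\lesssim B$ for all $T$. Since $w^{\mathrm M}\le w^{\mathrm H}+w^{\mathrm C}$ coordinatewise, for $T>\tau$ we have
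$$\rho_{\mathrm M}(T)\le\rho_{\mathrm M}(\tau)+\rho_{\mathrm H}(T)+\big[\rho_{\mathrm C}(T)-\rho_{\mathrm C}(\tau)\big].$$
The first two terms are $\lesssim B$ by the above. The bracket is at most $\mathbb E[\hat R_{\mathrm C}(T)-\hat R_{\mathrm C}(\tau)]+g(\tau)$, which is $\lesssim B$ by (6). Adding $g(T)$ gives $\mathbb E\hat R_{\mathrm M}(T)\lesssim B$. ∎

This completes the proof of Theorem 1.

## 6 An Improved Bound

A second choice of $\lambda$ in Lemma 4 reduces the term $(\log N)^{3/2}/\Delta_0$.

**Proposition 6.** *Under the hypotheses of Theorem 1(a), FTRL-CARE and Meta-CARE both satisfy*
$$\mathbb ER(T)\lesssim\sqrt{T\log N_0}+\frac{(\log N)\log\log(8N)}{\Delta_0}.$$

*Proof.* By (9) and the case $N_0=1$ of Theorem 1, it suffices to treat FTRL-CARE. By (5) and (6), we may assume $N_0<N$ and $T\le\tau$.

Let $\sigma=\lceil8(\log N)/\Delta_0^2\rceil$. For $t>\sigma$, take $\lambda=4(\log N)/(\Delta_0t)\le\Delta_0/2$ in Lemma 4. Since $\psi(h)\le\sqrt h/c_1$, Jensen's inequality gives
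$$\mathbb EH_t\le\frac{\lambda\sqrt t}{c_1}\sqrt{\mathbb EH_t}+\log(N_0+1),\qquad\text{so}\qquad\sqrt{\mathbb EH_t}\lesssim\frac{\log N}{\Delta_0\sqrt t}+\sqrt{\log(N_0+1)}.$$
For FTRL-CARE, each summand in Lemma 3 is $\lesssim\sqrt{(1+H_t)/t}$. Taking $s=0$ and using $H_t\le\log N$ for $t\le\sigma$, we get
$$\mathbb E\hat R(T)\lesssim\sqrt{\sigma\log N}+\sqrt{T\log(N_0+1)}+\frac{\log N}{\Delta_0}\sum_{\sigma<t\le\tau}\frac1t.$$
The claim follows because $\tau/\sigma\lesssim\log N$ and $\sqrt{T\log(N_0+1)}\lesssim\sqrt{T\log N_0}+\sqrt\tau$. ∎

## 7 Related Work and Summary

**What is inherited.** The setting, the two CARE algorithms, and Theorem 1 are due to Bilodeau, Negrea, and Roy. The following ideas, reproved above, are also theirs:

- treating Hedge and FTRL-CARE as instances of (2), with weights in exponential form;
- using convex duality to control an ineffective expert;
- splitting time at an adaptation period, which builds on the analysis of Hedge in [MG19].

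Their separate theorem that Hedge alone fails to adapt is neither used nor reproved here.

Telescoping a potential is standard [CL06], and $\delta_t$ is the mixability gap of [REGK14]. Self-bounding arguments are common in this literature [GSE14], including ones that involve the entropy of the weights [ITH22]. Hiding one slightly better expert is the usual lower-bound construction [ACFS02; MG19], and second moments of likelihood ratios are a classical tool in testing [IS03].

**What is removed.** The proof in [BNR23] develops a local-norm bound for regularizers that are functions of entropy. That bound involves auxiliary intermediate weights, which must be controlled alongside the played weights. Entropies and variances are then estimated through the weights of the ineffective experts. Here, the tangent line in Lemma 3 replaces the local-norm analysis, and the first display in the proof of Lemma 4 replaces the weight-by-weight estimates.

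The closest later work is [NBCOR21]. Its algorithm, FTRL-CARL, needs no meta-learner and attains $\sqrt{T\log N_0}+(\log N)/\Delta_0$, whose lower-order term is better than that of Proposition 6. Its proof uses a general local-norm theorem for decomposable regularizers, a specially designed root-logarithmic regularizer, and concentration estimates for the resulting weights. It does not give a guarantee for Meta-CARE.

The present proof uses no second derivative of a regularizer, no auxiliary iterate, and no tail integration. The upper bound consists of Lemmas 3 and 4, one integral, and the comparison in Section 5.4. Both lower bounds follow from Lemma 2.

## References

- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. "The nonstochastic multiarmed bandit problem". *SIAM Journal on Computing* 32.1 (2002), pp. 48–77.
- [BNR21] B. Bilodeau, J. Negrea, and D. M. Roy. "Relaxing the I.I.D. assumption". Slides, UCLA Computer Science Weekly Seminar, March 30, 2021.
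- [BNR23] B. Bilodeau, J. Negrea, and D. M. Roy. "Relaxing the i.i.d. assumption: Adaptively minimax optimal regret via root-entropic regularization". *Annals of Statistics* 51.4 (2023), pp. 1850–1876. arXiv:2007.06552.
- [CL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [FS97] Y. Freund and R. Schapire. "A decision-theoretic generalization of on-line learning and an application to boosting". *Journal of Computer and System Sciences* 55.1 (1997), pp. 119–139.
- [GSE14] P. Gaillard, G. Stoltz, and T. van Erven. "A second-order bound with excess losses". In: *Conference on Learning Theory*. 2014.
- [IS03] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
- [ITH22] S. Ito, T. Tsuchiya, and J. Honda. "Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs". In: *Advances in Neural Information Processing Systems*. 2022.
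- [MG19] J. Mourtada and S. Gaïffas. "On the optimality of the Hedge algorithm in the stochastic regime". *Journal of Machine Learning Research* 20.83 (2019), pp. 1–28.
- [NBCOR21] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. M. Roy. "Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers". In: *Advances in Neural Information Processing Systems*. 2021. arXiv:2110.14804.
- [REGK14] S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. "Follow the leader if you can, hedge if you must". *Journal of Machine Learning Research* 15 (2014), pp. 1281–1316.
- [RST11] A. Rakhlin, K. Sridharan, and A. Tewari. "Online learning: Stochastic, constrained, and smoothed adversaries". In: *Advances in Neural Information Processing Systems*. 2011.
- [Vov98] V. Vovk. "A game of prediction with expert advice". *Journal of Computer and System Sciences* 56.2 (1998), pp. 153–173.
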